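\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb,bbm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\IA}{I^{\mathrm{A}}}
\newcommand{\HA}{H^{\mathrm{A}}}
\newcommand{\Lob}{\mathcal{L}^{\mathrm{oblv}}}

\title{Relative Guesswork Leakage and the Less Noisy Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when one channel is, up to a constant factor, at least as useful as another to an adversary who guesses a secret by brute force. The answer is the less noisy order, even though this order is defined through Shannon mutual information. If $W$ is less noisy than $V$, then for every secret and every blocklength the guesswork given the output of $W$ is at most $\pi/2$ times the guesswork given the output of $V$, and $\pi/2$ is the best constant. Otherwise the worst-case ratio grows exponentially. We identify all guessing costs that admit such a comparison. For binary-input channels we compare the whole distribution of the guessing number, and hence the list-decoding error of every code. For oblivious guessing the comparison is lossless. This follows from an identity which writes the exponentiated Arimoto conditional entropy of order $\alpha\in(1/2,1)$ as a positive mixture of Shannon conditional entropies. The identity carries linear Shannon inequalities over to R\'enyi orders. In particular, on three or more inputs, the less noisy order defined by Arimoto or Sibson information of order $\alpha$ is the classical one if and only if $1/2\le\alpha\le1$.
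\end{abstract}

\section{Introduction}
A main use of a leakage measure is to decide which of two mechanisms is safer. The secret that an adversary will target is rarely known in advance. The operational approach of Issa \emph{et al.}~\cite{IssaWK20} therefore considers every randomized function $U$ of the data $X$. Kurri, Managoli and Prabhakaran~\cite{KurriMP24} brought this approach to brute-force attacks, where the cost to the adversary is the \emph{guesswork}, the least expected number of trials needed to find $U$~\cite{Massey94,Arikan96}. They treated adversaries with memory, \emph{oblivious} adversaries without memory, and general functions of the number of guesses. Their maximal guesswork leakage compares an observation with no observation.

Here we compare two observations. Let $Y$ and $Z$ be the outputs of channels $W$ and $V$ with input $X$. When is $Y$ as useful as $Z$ for guessing every secret? For an adversary with a single guess, the exact comparison holds only if $V$ is a degraded version of $W$~\cite{Blackwell53,Buscemi16}. Shannon theory relies on a weaker relation due to K\"orner and Marton~\cite{KornerM77}: $W$ is \emph{less noisy} than $V$ if $I(U;Y)\ge I(U;Z)$ for every $U$. This relation characterizes zero secrecy capacity~\cite{CsiszarK78} and underlies strong data processing inequalities~\cite{PolyanskiyW17}. There is no evident reason for it to govern brute-force attacks. Shannon entropy gives no upper bound on guesswork~\cite{Massey94}, and guessing exponents are R\'enyi entropies~\cite{Arikan96}. We show that it does govern them, and we find the limits of this statement.

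The closest earlier results concern pairs of input distributions. The less noisy order is characterized by the $\chi^2$-divergence~\cite{MakurP18}, and by any nonlinear operator convex $f$-divergence~\cite{MakurZ20}. Hirche~\cite{Hirche25} compared binary-input symmetric channels through R\'enyi mutual information, and named general channels and orders with an auxiliary variable as directions for further work. Channel orders have also been used to obtain list-decoding bounds from entropy comparisons~\cite{KougangH24}, and finite-blocklength secrecy bounds from quadratic estimation~\cite{Hirche26}.

We prove the following.
\begin{itemize}
\item If $W$ is less noisy than $V$, then replacing $Y^n$ by $Z^n$ never reduces the guesswork by more than the factor $\pi/2$, and this constant is optimal. For all other pairs the reduction can be exponential in $n$ (Theorem~\ref{thm:gap}). The exponent is a single-letter oblivious leakage (Theorem~\ref{thm:rate}).
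\item A cost $h(k)$ for $k$ guesses admits a constant-factor comparison if and only if $h(k)/k$ is non-increasing on $k\ge2$ up to a constant (Theorem~\ref{thm:costs}). For the $\rho$-th moment this means $\rho\le1$.
\item For memoryless channels with binary inputs, all moments and all tail probabilities of the guessing number can be compared, with constants that do not depend on the blocklength or the code (Theorem~\ref{thm:binary}).
\item Oblivious $\rho$-guesswork with $\rho<1$ is a positive mixture of Shannon conditional entropies under randomly tilted priors (Theorem~\ref{thm:stable}). Thus a more capable channel has a larger Gallager function, the strong data processing constant is the same at all orders in $[1/2,1]$, and reductions in oblivious guesswork obey every linear information inequality (Corollary~\ref{cor:transfer}).
\item For every input alphabet we find all orders $\alpha$ at which the R\'enyi and Shannon versions of the less noisy order agree (Theorem~\ref{thm:orders}).
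\end{itemize}

\section{Preliminaries}
All alphabets are finite and logarithms are natural. Throughout, $W:\cX\to\cY$ and $V:\cX\to\cZ$ are channels with outputs $Y$ and $Z$, and $U-X-(Y,Z)$ is a Markov chain. The memoryless extensions are $W^n$ and $V^n$; for these, $P_{UX^n}$ is arbitrary. For $a\in\R^{\cX}$ we write $(aW)_y=\sum_xa_xW(y|x)$. If $\Phi:\R_+^{\cU}\to\R_+$ is homogeneous of degree one, we put
\begin{align}\label{eq:conv}
\Phi(U|Y)=\sum_{y}\Phi\big(P_{UY}(\cdot,y)\big),\qquad \Phi(U)=\Phi(P_U).
\end{align}
For instance, with $|w|=\sum_uw_u$, the function $H(w)=\sum_uw_u\log(|w|/w_u)$ gives the Shannon conditional entropy.

\subsection{R\'enyi Information Measures}
\begin{definition}[Arimoto information~\cite{Arimoto77}]
For $\alpha\in(0,1)\cup(1,\infty)$, let $\|w\|_\alpha=(\sum_uw_u^\alpha)^{1/\alpha}$ and
\begin{align}
\HA_\alpha(U|Y)=\frac{\alpha}{1-\alpha}\log\sum_y\|P_{UY}(\cdot,y)\|_\alpha,\qquad
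\IA_\alpha(U;Y)=H_\alpha(U)-\HA_\alpha(U|Y),
\end{align}
where $H_\alpha(U)=\frac{\alpha}{1-\alpha}\log\|P_U\|_\alpha$. At $\alpha=1$ these are the Shannon quantities, which are also their limits.
\end{definition}
The quantity $\IA_\alpha(U;Y)$ equals Sibson's information of order $\alpha$ under the prior proportional to $P_U^\alpha$. Statements that range over all priors are therefore the same for the two measures. In particular, if $\alpha=1/(1+\rho)$ and $Q\propto P_X^\alpha$, then Gallager's function~\cite{Gallager65} is
\begin{align}\label{eq:E0}
E_0(\rho,Q,W)=-\log\sum_y\Big(\sum_xQ(x)W(y|x)^\alpha\Big)^{1/\alpha}=\rho\,\IA_\alpha(X;Y).
\end{align}

\subsection{Guesswork}
Let $G(U|Y)$ be the number of guesses made by an adversary who sees $Y$ and tries the values of $U$ in order of decreasing posterior probability. This strategy is optimal for every non-decreasing cost $h:\{1,2,\dots\}\to\R_+$. Write $w_{(1)}\ge w_{(2)}\ge\cdots$ for the sorted entries of $w$. In the notation \eqref{eq:conv},
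\begin{align}
\gamma_h(w)=\sum_kh(k)\,w_{(k)},\qquad \gamma_h(U|Y)=\E\big[h(G(U|Y))\big].
\end{align}
We write $\gamma_\rho$ when $h(k)=k^\rho$, so that $\gamma_1$ is the guesswork.

An oblivious adversary draws i.i.d.\ guesses from a distribution that depends on $Y$. If $G$ is the time of its first success, the \emph{oblivious $\rho$-guesswork} is the least possible value of $\E\binom{G+\rho-1}{\rho}$. For $\rho=1$ this is the least possible $\E[G]$. By Salamatian \emph{et al.}~\cite{Salamatian19} (see also \cite[Lemma~1]{KurriMP24}), it equals
\begin{align}
A_\rho(U|Y)=\exp\big(\rho\,\HA_\alpha(U|Y)\big),\qquad\text{where } A_\rho(w)=\|w\|_\alpha,\quad \alpha=\frac1{1+\rho}.
\end{align}
Whenever $\rho>0$ and $\alpha$ appear together, they are related in this way. Arikan's inequalities~\cite{Arikan96} state that
\begin{align}\label{eq:arikan}
(1+\log|\cU|)^{-\rho}A_\rho(w)\le\gamma_\rho(w)\le A_\rho(w),\qquad w\in\R_+^{\cU}.
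\end{align}

\subsection{The Less Noisy Order}
\begin{definition}[Channel orders~\cite{KornerM77}]
The channel $W$ is less noisy than $V$, written $W\succeq V$, if $I(U;Y)\ge I(U;Z)$ for every $P_{UX}$. It is more capable than $V$ if $I(X;Y)\ge I(X;Z)$ for every $P_X$.
\end{definition}
Let $\eta(V)$ be the least $\eta\ge 0$ such that $I(U;Z)\le\eta I(U;X)$ for every $P_{UX}$. An erasure channel with erasure probability $\epsilon$ has $I(U;Y)=(1-\epsilon)I(U;X)$. It is thus less noisy than $V$ exactly when $\eta(V)\le1-\epsilon$. For $a\in\R_+^{\cX}$, and $b\in\R^{\cX}$ vanishing outside the support of $a$, put
\begin{align}
J_W(a,b)=\sum_{y:(aW)_y>0}\frac{(bW)_y^2}{(aW)_y}.
\end{align}
We use three known facts.
\begin{lemma}\label{lem:known}
\begin{enumerate}
\item[(i)] \emph{(\cite{vanDijk97,MakurP18})} $W\succeq V$ if and only if $J_W(a,b)\ge J_V(a,b)$ for all $a\in(0,\infty)^{\cX}$ and $b\in\R^{\cX}$. It is enough to check this when $\sum_xa_x=1$ and $\sum_xb_x=0$.
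\item[(ii)] \emph{(\cite{SutterR14,PolyanskiyW17})} If $W\succeq V$, then $W^n\succeq V^n$ for every $n$.
\item[(iii)] \emph{(\cite{OrdentlichP22,PolyanskiyW17})} With terms $0/0$ omitted,
\begin{align}\label{eq:eta}
\eta(V)=\max_{x,x'}\ \sup_{0<\beta<1}\ \beta(1-\beta)\sum_z\frac{(V(z|x)-V(z|x'))^2}{\beta V(z|x)+(1-\beta)V(z|x')}.
\end{align}
\end{enumerate}
\end{lemma}
For example, the binary erasure channel $\mathrm{BEC}(4p(1-p))$ is less noisy than the binary symmetric channel $\mathrm{BSC}(p)$.

\begin{example}[Subset channels]\label{ex:subset}
Let $|\cX|=m$ and $2\le j\le m$. Let $V$ output a uniformly random $j$-element subset of $\cX$ that contains the input. Two distinct rows of $V$ agree on a set of outputs of probability $\epsilon=\frac{j-1}{m-1}$ and have disjoint supports elsewhere. So \eqref{eq:eta} gives $\eta(V)=1-\epsilon$, and the erasure channel $W$ with erasure probability $\epsilon$ satisfies $W\succeq V$. For $m=3$, $j=2$ and uniform $X$,
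\begin{align}\label{eq:ternary}
A_\rho(X|Y)=\frac{1+3^\rho}{2},\qquad A_\rho(X|Z)=2^\rho .
\end{align}
By strict convexity of $t^\rho$, the first value exceeds the second for every $\rho>1$.
\end{example}

\section{Relative Guesswork Leakage}
\begin{definition}[Relative guesswork leakage]
For a non-decreasing cost $h$, the guesswork leakage of $V$ relative to $W$ is
\begin{align}\label{eq:def}
\cL^h(V\|W)=\sup_{P_{UX}}\log\frac{\gamma_h(U|Y)}{\gamma_h(U|Z)},
\end{align}
where $\cU$ ranges over all finite sets and $0/0$ is read as $1$. We write $\cL_\rho(V\|W)$ when $h(k)=k^\rho$.
\end{definition}
\begin{remark}
If $W$ has a constant output, then $\cL_1(V\|W)$ is the maximal guesswork leakage $\cL^G(X\to Z)$ of \cite{KurriMP24}, maximized over $P_X$.
\end{remark}

\begin{theorem}[Guesswork characterizes the less noisy order]\label{thm:gap}
\leavevmode
\begin{enumerate}
\item[(a)] If $W\succeq V$, then $\cL_1(V^n\|W^n)\le\log\frac\pi2$ for every $n$.
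\item[(b)] If $W\not\succeq V$, then $\liminf_{n\to\infty}\frac1n\cL_\rho(V^n\|W^n)>0$ for every $\rho>0$.
\item[(c)] The constant $\frac\pi2$ in (a) cannot be lowered, even if $n=1$ and $W$ is an erasure channel.
\end{enumerate}
\end{theorem}
\begin{remark}
Let $V$ lead to a legitimate receiver and $W$ to an eavesdropper. The secrecy capacity is zero if and only if $W\succeq V$~\cite{CsiszarK78}. In that case no code of any length or rate forces the eavesdropper to make more than $\pi/2$ times as many guesses as the receiver, on average. Conversely, a single secret with a larger ratio proves that the secrecy capacity is positive. In the notation of \cite{KurriMP24}, part (a) also gives $\cL^G(X^n\to Z^n)\le\cL^G(X^n\to Y^n)+\log\frac\pi2$.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:gap}]
Consider a guesser who samples from the posterior without replacement. Its expected cost is a sum of harmonic means, and we show that this cost is monotone under $\succeq$. It is also the stationary cost of the move-to-front rule for self-organizing lists, which is at most $\pi/2$ times the optimum by a theorem of Chung, Hajela and Seymour~\cite{ChungHS88}. For (c) we construct a less noisy pair on which the sampling guesser performs equally well. One channel has flat posteriors. The other has posteriors modeled on the inverse-square law, which is extremal for move-to-front~\cite{GonnetMS81}. The full proof is in Appendix~\ref{app:gap}.
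\end{proof}

We turn to general costs. Let $C(h)$ be the supremum of $\exp\cL^h(V\|W)$ over all pairs $W\succeq V$ on all alphabets. By Lemma~\ref{lem:known}(ii), this covers all blocklengths. Let $D(h)$ be the least $D\ge1$ such that
\begin{align}\label{eq:D}
\frac{h(k)}k\le D\,\frac{h(j)}j\qquad\text{for all } 2\le j\le k,
\end{align}
and let $D(h)=\infty$ if there is no such $D$.
\begin{theorem}[Costs that respect the less noisy order]\label{thm:costs}
For every non-decreasing cost $h$,
\begin{align}
\tfrac18D(h)\le C(h)\le8D(h).
\end{align}
For $h(k)=k^\rho$ with $0<\rho\le1$ we have $C(h)\le2$. There is a pair $W\succeq V$ with three inputs for which $\liminf_n\frac1n\cL_\rho(V^n\|W^n)>0$ for every $\rho>1$.
\end{theorem}
\begin{remark}
The pointwise leakage of \cite[Theorem~2]{KurriMP24} is the same for all unbounded costs. Here the cost matters, and ordinary guesswork lies on the boundary. We do not know the exact value of $C(h)$ for $h(k)=k^\rho$ with $\rho<1$.
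\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:costs}]
For the error probability, $h(k)=\mathbbm 1\{k>1\}$, a factor of two follows at once from Lemma~\ref{lem:known}(i) and the bound of Cover and Hart~\cite{CoverH67} for a guess drawn from the posterior. We apply this bound to a random subset of the values of $U$ and then mix over the density of the subset. The negative statements come from Example~\ref{ex:subset}. The full proof is in Appendix~\ref{app:costs}.
\end{proof}

The obstruction in Theorem~\ref{thm:costs} disappears when each letter is binary, although $W^n$ then has $2^n$ inputs.
\begin{theorem}[Binary-input channels]\label{thm:binary}
Let $|\cX|=2$ and $W\succeq V$. For every $n$, every $P_{UX^n}$ and all integers $0\le K\le L$,
\begin{align}\label{eq:list}
\Pr\big[G(U|Y^n)>L\big]\le\frac{L+1}{L+1-K}\,\Pr\big[G(U|Z^n)>K\big].
\end{align}
Consequently $\cL_\rho(V^n\|W^n)\le1+\log(1+\rho)$ for every $\rho>0$ and every $n$.
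\end{theorem}
\begin{remark}
The probability $\Pr[G(U|Y^n)>L]$ is the least error probability of a decoder with list size $L$. So any binary code, linear or not, that has error $\delta$ with list size $K$ on $\mathrm{BSC}(p)$ has error at most $2\delta$ with list size $2K-1$ on $\mathrm{BEC}(4p(1-p))$.

The constant in \eqref{eq:list} is optimal when $K=L=2^n-1$. For these two channels and $U=X^n$ uniform, the two probabilities are $(2p(1-p))^n$ and $p^n$, and their ratio tends to $L+1$ as $p\to0$. With three inputs no constant works: in the ternary case of Example~\ref{ex:subset}, the two probabilities for $K=L=2$ are $1/6$ and $0$.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:binary}]
We replace the tail probability by a ratio $e_{L+1}/e_L$ of elementary symmetric polynomials, as in the analysis of volume sampling~\cite{DeshpandeRVW06,GuruswamiS12}. This ratio preserves the complex upper half-plane. For one binary letter, that makes it a mixture of harmonic means, so it is monotone under $\succeq$ with no loss. The letters can then be exchanged one at a time. The full proof is in Appendix~\ref{app:binary}.
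\end{proof}

\section{Oblivious Relative $\rho$-Guesswork Leakage}
\begin{definition}[Oblivious relative $\rho$-guesswork leakage]
For $\rho>0$, let
\begin{align}
\Lob_\rho(V\|W)=\sup_{P_{UX}}\log\frac{A_\rho(U|Y)}{A_\rho(U|Z)}=\rho\sup_{P_{UX}}\big[\IA_\alpha(U;Z)-\IA_\alpha(U;Y)\big].
\end{align}
For any $\alpha\in(0,\infty)$, write $W\succeq_\alpha V$ if $\IA_\alpha(U;Y)\ge\IA_\alpha(U;Z)$ for every $P_{UX}$.
\end{definition}
Thus $\Lob_\rho(V\|W)\ge0$, with equality if and only if $W\succeq_\alpha V$. The next identity ties these notions to Shannon entropy.

\begin{theorem}[Oblivious guesswork is a mixture of Shannon entropies]\label{thm:stable}
Let $0<\rho<1$ and fix $P_U$. Let $(S_u)_{u\in\cU}$ be independent positive $\alpha$-stable random variables, with $\E[e^{-tS_u}]=e^{-t^\alpha}$ for $t\ge 0$. Put $R=\sum_uS_uP_U(u)$ and $\tilde P(u)=S_uP_U(u)/R$. Then, for every channel $P_{Y|U}$,
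\begin{align}\label{eq:stable}
A_\rho(U|Y)=1+\frac{\rho}{\Gamma(1-\rho)}\,\E\big[R\,H_{\tilde P}(U|Y)\big],
\end{align}
where $H_{\tilde P}(U|Y)$ is the Shannon conditional entropy under $\tilde P(u)P_{Y|U}(y|u)$.
\end{theorem}
\begin{remark}
The weight $R$ is positive, and the law of $(R,\tilde P)$ does not depend on the channel. Although $\E[R]=\infty$, the expectation in \eqref{eq:stable} is finite. The use of stable variables to represent $\|\cdot\|_\alpha$ is classical, and normalized stable weights are familiar from the theory of Poisson--Dirichlet distributions~\cite{PitmanY97}.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:stable}]
We write $H(w)$ as the integral of a nonnegative combination of exponentials in $w$. Averaging over the stable weights replaces each $tw_u$ in the exponents by $(tw_u)^\alpha$, and the new integral can be evaluated. The full proof is in Appendix~\ref{app:stable}.
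\end{proof}

\begin{corollary}[Transfer of Shannon inequalities]\label{cor:transfer}
Fix channels $P_{Y_1|U},\dots,P_{Y_r|U}$ and real numbers $c_1,\dots,c_r$. If $\sum_ic_iH(U|Y_i)\ge0$ for every $P_U$, then
\begin{align}\label{eq:transfer}
\sum_ic_i\big(A_\rho(U|Y_i)-1\big)\ge0\qquad\text{for every $P_U$ and every }\rho\in(0,1].
\end{align}
In particular:
\begin{enumerate}
\item[(a)] $W$ is more capable than $V$ if and only if $E_0(\rho,Q,W)\ge E_0(\rho,Q,V)$ for all $Q$ and all $\rho\in(0,1]$.
\item[(b)] For each $\alpha\in[\frac12,1]$, the least $\eta\ge0$ such that $\IA_\alpha(U;Z)\le\eta\,\IA_\alpha(U;X)$ for every $P_{UX}$ is $\eta(V)$.
\item[(c)] Let $U=(X_1,\dots,X_k)$ and $\rho\in(0,1]$. Every linear inequality that the joint entropies $H(X_B)$, $B\subseteq\{1,\dots,k\}$, satisfy under all distributions is also satisfied by the numbers $A_\rho(U)-A_\rho(U|X_B)$.
\end{enumerate}
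\end{corollary}
\begin{remark}
Part (c) includes non-Shannon inequalities such as that of Zhang and Yeung~\cite{ZhangY98}. In contrast, the R\'enyi entropies $H_\alpha(X_B)$ of these orders obey no linear inequalities beyond nonnegativity and monotonicity~\cite{LindenMW13}. By part (b), passing a release through a further channel $V$ multiplies the oblivious maximal $\rho$-guesswork leakage of \cite{KurriMP24} by at most $\eta(V)$, for $\rho\le1$. The corollary is proved in Appendix~\ref{app:stable}. By \eqref{eq:ternary}, the implication \eqref{eq:transfer} fails for every $\rho>1$.
\end{remark}

\begin{theorem}[R\'enyi less noisy orders]\label{thm:orders}
Let $\alpha\in(0,\infty)$. Then $W\succeq_\alpha V$ implies $W\succeq V$. The converse holds for all pairs of channels with input alphabet $\cX$ if and only if
\begin{align}
\alpha\in\begin{cases}(0,1],&|\cX|=2,\\ [\frac12,1],&|\cX|\ge3.\end{cases}
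\end{align}
In particular, for each fixed $\rho\in(0,1]$, we have $\Lob_\rho(V\|W)=0$ if and only if $W\succeq V$.
\end{theorem}
\begin{remark}
The endpoint $\alpha=\frac12$ also follows from \cite{MakurZ20}, because $A_1(U|Y)$ is a sum of Hellinger affinities over pairs of values of $U$. For $\frac12<\alpha<1$, the function $\|w\|_\alpha$ is not a sum over pairs. The limiting order $\alpha=\infty$ corresponds to a single guess, and there one obtains degradation~\cite{Buscemi16}.
\end{remark}
\begin{proof}[Proof sketch of Theorem~\ref{thm:orders}]
The first assertion comes from secrets that are nearly independent of $X$. The positive cases follow from Corollary~\ref{cor:transfer} and from the half-plane argument used for Theorem~\ref{thm:binary}. The negative cases follow from Example~\ref{ex:subset} when $\alpha<\frac12$, and from a branch point of $(1+t^\alpha)^{1/\alpha}$ when $\alpha>1$. The full proof is in Appendix~\ref{app:orders}.
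\end{proof}

Finally, the oblivious leakage is the exponent in Theorem~\ref{thm:gap}(b).
\begin{theorem}[Growth rate]\label{thm:rate}
For all $W$, $V$ and $\rho>0$,
\begin{align}
\lim_{n\to\infty}\frac1n\cL_\rho(V^n\|W^n)=\Lob_\rho(V\|W).
\end{align}
\end{theorem}
\begin{proof}[Proof sketch of Theorem~\ref{thm:rate}]
The lower bound follows from \eqref{eq:arikan}. The upper bound does not, since $|\cU|$ is unrestricted in \eqref{eq:def}. We split $\cU$ into dyadic blocks by prior rank, which lets us replace $\log|\cU|$ by a power of $\log|\cZ^n|$. The full proof is in Appendix~\ref{app:rate}.
\end{proof}

\appendices

\section{Auxiliary Lemmas}\label{app:aux}
For $s,t\ge0$ let $s:t=st/(s+t)$, with $0:0=0$. This function is continuous and homogeneous of degree one.

\begin{lemma}\label{lem:par}
If $W\succeq V$, then for all $a,b\in\R_+^{\cX}$,
\begin{align}
\sum_y(aW)_y:(bW)_y\ \le\ \sum_z(aV)_z:(bV)_z.
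\end{align}
\end{lemma}
\begin{proof}
By continuity we may take $a$ and $b$ strictly positive. Since $s:t=s-s^2/(s+t)$, the left side is $|a|-J_W(a+b,a)$ and the right side is $|a|-J_V(a+b,a)$. Now apply Lemma~\ref{lem:known}(i).
\end{proof}

\begin{lemma}\label{lem:local}
Let $a$ be a distribution on $\cX$. Let $b$ vanish outside the support of $a$ and satisfy $\sum_xb_x=0$. Let $U$ be uniform on $\{+,-\}$ with $P_{X|U=\pm}=a\pm\tau b$. For every $\alpha\in(0,1)\cup(1,\infty)$, as $\tau\to0$,
\begin{align}
\IA_\alpha(U;Y)=\tfrac\alpha2\,\tau^2J_W(a,b)+O(\tau^4).
\end{align}
Consequently, $W\succeq_\alpha V$ implies $W\succeq V$.
\end{lemma}
\begin{proof}
With $r_y=(bW)_y/(aW)_y$,
\begin{align}
\IA_\alpha(U;Y)=\frac{\alpha}{\alpha-1}\log\sum_{y:(aW)_y>0}(aW)_y\left(\frac{(1+\tau r_y)^\alpha+(1-\tau r_y)^\alpha}2\right)^{1/\alpha}.
\end{align}
The last factor is $1+\frac{\alpha-1}2\tau^2r_y^2+O(\tau^4)$, which gives the expansion. If $W\succeq_\alpha V$, it follows that $J_W(a,b)\ge J_V(a,b)$ for all such $a$ and $b$, and Lemma~\ref{lem:known}(i) applies.
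\end{proof}

\begin{lemma}\label{lem:tensor}
Let $\Phi:\R_+^{\cU}\to\R_+$ be homogeneous of degree one. If $\Phi(U|Y)\le\lambda\Phi(U|Z)$ for every $P_{UX}$, then $\Phi(U|Y^n)\le\lambda^n\Phi(U|Z^n)$ for every $P_{UX^n}$.
\end{lemma}
\begin{proof}
Take all channel outputs to be conditionally independent given $X^n$, and let $T_i=(Z_1,\dots,Z_{i-1},Y_{i+1},\dots,Y_n)$. Given $T_i=t$, the chain $U-X_i-(Y_i,Z_i)$ is still Markov with channels $W$ and $V$. Apply the hypothesis to the conditional law of $(U,X_i)$ and average over $t$. By homogeneity this gives $\Phi(U|T_i,Y_i)\le\lambda\Phi(U|T_i,Z_i)$. Chaining these inequalities for $i=1,\dots,n$ proves the lemma.
\end{proof}

Let $\HH$ be the open upper half-plane. Call $\Phi:\R_+^{\cU}\to\R_+$ a \emph{Pick functional} if it is continuous, homogeneous of degree one, and has the following property. For all $a,b\in(0,\infty)^{\cU}$, the function $t\mapsto\Phi(a+tb)$ extends analytically from $(0,\infty)$ to $\mathbb C\setminus(-\infty,0]$, and the extension maps $\HH$ into $\HH$. The next proof uses Loewner's integral representation in the manner of \cite{MakurZ20}.
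\begin{lemma}\label{lem:pick}
If $|\cX|=2$, $W\succeq V$ and $\Phi$ is a Pick functional, then $\Phi(U|Y^n)\le\Phi(U|Z^n)$ for every $P_{UX^n}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tensor} we may take $n=1$. Let $\cX=\{0,1\}$, $a=P_{UX}(\cdot,0)$ and $b=P_{UX}(\cdot,1)$. By continuity we may assume that $a$ and $b$ are strictly positive. A nonnegative function on $(0,\infty)$ with an extension as above has the form $c_0+c_1t+\int_{(0,\infty)}\frac{t}{t+\lambda}\,\nu(d\lambda)$, where $c_0,c_1\ge0$ and $\nu$ is a positive measure with $\int(1+\lambda)^{-1}\nu(d\lambda)<\infty$~\cite[Theorem~6.2]{SchillingSV12}. By homogeneity, for $s,t>0$,
\begin{align}
\Phi(sa+tb)=c_0s+c_1t+\int_{(0,\infty)}\frac{(\lambda s):t}{\lambda}\,\nu(d\lambda).
\end{align}
The integrand is at most $\max\{s,t\}/(1+\lambda)$, so the identity extends to $s,t\ge0$ by dominated convergence. Put $s=W(y|0)$ and $t=W(y|1)$, and sum over $y$:
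\begin{align}
\Phi(U|Y)=c_0+c_1+\int_{(0,\infty)}\frac1\lambda\sum_y\big(\lambda W(y|0)\big):W(y|1)\ \nu(d\lambda).
\end{align}
The same formula holds for $V$, with the same $c_0$, $c_1$ and $\nu$. Lemma~\ref{lem:par} compares the two integrands.
\end{proof}

\section{Proof of Theorem~\ref{thm:gap}}\label{app:gap}
\emph{Part (a).} By Lemma~\ref{lem:known}(ii) we may take $n=1$. With sums over all ordered pairs, including $u=v$, let
\begin{align}
M(w)=\sum_{u,v}\min\{w_u,w_v\},\qquad N(w)=2\sum_{u,v}w_u:w_v .
\end{align}
Since $M(w)=\sum_k(2k-1)w_{(k)}$, we have
\begin{align}\label{eq:Mgamma}
M(U|Y)=2\gamma_1(U|Y)-1.
\end{align}
We claim that
\begin{align}\label{eq:CHS}
M(w)\le N(w)\le\tfrac\pi2M(w).
\end{align}
The first inequality holds term by term. The second is the inequality of Chung, Hajela and Seymour~\cite{ChungHS88}. For completeness we prove it by the Fourier method for comparing means (cf.~\cite{HiaiK99}). Discard the zero entries of $w$. With $s=\log(w_u/w_v)$,
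\begin{align}
\min\{w_u,w_v\}&=\sqrt{w_uw_v}\,e^{-|s|/2}=\sqrt{w_uw_v}\int_{\R}\frac{2e^{i\omega s}}{\pi(1+4\omega^2)}\,d\omega,\label{eq:f1}\\
2(w_u:w_v)&=\frac{\sqrt{w_uw_v}}{\cosh(s/2)}=\sqrt{w_uw_v}\int_{\R}\frac{e^{i\omega s}}{\cosh\pi\omega}\,d\omega.\label{eq:f2}
\end{align}
Let $F(\omega)=|\sum_uw_u^{1/2+i\omega}|^2$. Summing over $u$ and $v$, and using $\cosh\pi\omega\ge1+\pi^2\omega^2/2\ge1+4\omega^2$, we get
\begin{align}
N(w)=\int_{\R}\frac{F(\omega)}{\cosh\pi\omega}\,d\omega\le\int_{\R}\frac{F(\omega)}{1+4\omega^2}\,d\omega=\frac\pi2M(w).
\end{align}
This proves \eqref{eq:CHS}.

Lemma~\ref{lem:par}, applied to $a=P_{UX}(u,\cdot)$ and $b=P_{UX}(v,\cdot)$ for each pair $(u,v)$, gives $N(U|Y)\le N(U|Z)$. Hence
\begin{align}
M(U|Y)\le N(U|Y)\le N(U|Z)\le\tfrac\pi2M(U|Z).
\end{align}
By \eqref{eq:Mgamma}, $\gamma_1(U|Y)-\frac12\le\frac\pi2\big(\gamma_1(U|Z)-\frac12\big)$, which implies (a).

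\emph{Part (b).} Fix $P_{UX}$ and take $n$ independent copies of $(U,X)$. The quantity $A_\rho$ is multiplicative over the copies, so \eqref{eq:arikan} gives
\begin{align}
\frac{\gamma_\rho(U^n|Y^n)}{\gamma_\rho(U^n|Z^n)}\ge(1+n\log|\cU|)^{-\rho}\left(\frac{A_\rho(U|Y)}{A_\rho(U|Z)}\right)^n.
\end{align}
Therefore, for any two channels,
\begin{align}\label{eq:lower}
\liminf_{n\to\infty}\frac1n\cL_\rho(V^n\|W^n)\ge\Lob_\rho(V\|W).
\end{align}
If $W\not\succeq V$, then $W\not\succeq_\alpha V$ by Lemma~\ref{lem:local}, so the right side is positive.

\emph{Part (c).} Let $\mu$ be a distribution on $(0,\infty)$ with finite support and mean one, and let $T,T'$ be independent with law $\mu$. Take $\cX=\{1,\dots,m\}$, $\cZ=(\operatorname{supp}\mu)^m$ and
\begin{align}
V(z|x)=z_x\prod_{i=1}^m\mu(z_i).
\end{align}
Put $\epsilon=\E[2(T:T')]\in(0,1]$ and $\Delta=(T-T')/(T+T')$. For $x\ne x'$ and $\beta=(1+\theta)/2$, the expression in \eqref{eq:eta} equals
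\begin{align}
\E\left[\frac{T+T'}2\,\Delta^2\,\frac{1-\theta^2}{1+\theta\Delta}\right]
=\E\left[\frac{T+T'}2\,\Delta^2\,\frac{1-\theta^2}{1-\theta^2\Delta^2}\right]
\le\E\left[\frac{T+T'}2\,\Delta^2\right]=1-\epsilon.
\end{align}
The first equality averages over the exchange of $T$ and $T'$, and the last uses $\frac{T+T'}2(1-\Delta^2)=2(T:T')$. So the erasure channel $W$ with erasure probability $\epsilon$ satisfies $W\succeq V$.

Let $U=X$ be uniform. By \eqref{eq:Mgamma},
\begin{align}
\gamma_1(U|Y)=1+\tfrac{m-1}2\,\epsilon,\qquad\gamma_1(U|Z)=1+\tfrac{m-1}2\,\E[\min\{T,T'\}].
\end{align}
As $m\to\infty$, their ratio tends to $\E[2(T:T')]/\E[\min\{T,T'\}]$. Now let $\mu$ put mass proportional to $e^{-j\delta/2}$ on the point $ce^{j\delta}$, for $j=1,\dots,r$, where $\delta>0$ and $c$ makes the mean one. By the first equalities in \eqref{eq:f1} and \eqref{eq:f2}, the limiting ratio is
\begin{align}
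\frac{\sum_{j,k=1}^r\operatorname{sech}(\delta(j-k)/2)}{\sum_{j,k=1}^re^{-\delta|j-k|/2}}
\ \xrightarrow{\ r\to\infty\ }\
\frac{\sum_{l\in\mathbb Z}\operatorname{sech}(\delta l/2)}{\sum_{l\in\mathbb Z}e^{-\delta|l|/2}}
\ \xrightarrow{\ \delta\to0\ }\
\frac{\int_{\R}\operatorname{sech}(s/2)\,ds}{\int_{\R}e^{-|s|/2}\,ds}=\frac{2\pi}{4}=\frac\pi2 .
\end{align}
This proves (c).

\section{Proof of Theorem~\ref{thm:costs}}\label{app:costs}
\emph{A basic family of costs.} Let $W\succeq V$. For $p\in(0,1]$ let $h_p(k)=1-(1-p)^{k-1}$, with $0^0=1$. We first show that
\begin{align}\label{eq:hp}
\gamma_{h_p}(U|Y)\le2\gamma_{h_p}(U|Z).
\end{align}
For $B\subseteq\cU$ and $w\in\R_+^{\cU}$, put $s=\sum_{u\in B}w_u$ and $t=\max_{u\in B}w_u$, and define
\begin{align}
\varphi_B(w)=s-t,\qquad\psi_B(w)=\sum_{u\in B}w_u:(s-w_u)=s-\frac1s\sum_{u\in B}w_u^2 .
\end{align}
Both are taken to be zero if $s=0$. Since $t^2\le\sum_{u\in B}w_u^2\le st$, we have
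\begin{align}
s-t\le\psi_B(w)\le\frac{s^2-t^2}{s}\le2(s-t).
\end{align}
Apply Lemma~\ref{lem:par} with $a=P_{UX}(u,\cdot)$ and $b=\sum_{v\in B\setminus\{u\}}P_{UX}(v,\cdot)$, and sum over $u\in B$. This gives $\psi_B(U|Y)\le\psi_B(U|Z)$, and hence $\varphi_B(U|Y)\le2\varphi_B(U|Z)$.

Now let $B$ contain each element independently with probability $p$. Fix a ranking of the entries of $w$. The entry of rank $k$ is counted in $\varphi_B(w)$ exactly when $B$ contains it and at least one entry of smaller rank. So $\E[\varphi_B(w)]=p\,\gamma_{h_p}(w)$, and averaging over $B$ proves \eqref{eq:hp}.

\emph{Moments.} For $0<\rho<1$ and $x\ge0$,
\begin{align}\label{eq:power}
x^\rho=\frac{\rho}{\Gamma(1-\rho)}\int_0^\infty(1-e^{-tx})\,t^{-1-\rho}\,dt.
\end{align}
Subtracting the case $x=1$ from the case $x=k$ gives
\begin{align}
k^\rho=1+\frac{\rho}{\Gamma(1-\rho)}\int_0^\infty h_{1-e^{-t}}(k)\,e^{-t}t^{-1-\rho}\,dt .
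\end{align}
Since $\gamma_h$ is linear in $h$, \eqref{eq:hp} yields $C(h)\le2$ for $h(k)=k^\rho$. The case $\rho=1$ is covered by Theorem~\ref{thm:gap}(a). The assertion for $\rho>1$ follows from \eqref{eq:ternary} and \eqref{eq:lower}.

\emph{Upper bound on $C(h)$.} Suppose $D=D(h)<\infty$. Define $g(0)=0$ and
\begin{align}
g(i)=\inf_{l\ge1}\Big(1+\frac il\Big)h(l+1),\qquad i\ge1.
\end{align}
Taking $l=i$ gives $g(i)\le2h(i+1)$. If $l\ge i$, then $h(l+1)\ge h(i+1)$. If $l\le i$, then \eqref{eq:D} gives $h(i+1)\le D\frac{i+1}{l+1}h(l+1)\le D\frac il\,h(l+1)$. So $h(i+1)\le Dg(i)$ for $i\ge1$. With $\tilde h(k)=g(k-1)$, we obtain
\begin{align}\label{eq:htilde}
h\le h(1)+D\tilde h,\qquad\tilde h\le2h.
\end{align}
The function $g$ is non-decreasing and concave on $\{0,1,2,\dots\}$, because it is an infimum of non-decreasing affine functions whose value at $0$ has been lowered to zero. Its increments are thus nonnegative and non-increasing. Hence, for $0\le i\le|\cU|$, we can write $g(i)=\sum_{l=1}^{|\cU|}c_l\min\{i,l\}$ with all $c_l\ge0$. Moreover,
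\begin{align}
(1-e^{-1})\min\{i,l\}\le l(1-e^{-i/l})\le l\,h_{1/l}(i+1)\le\min\{i,l\}.
\end{align}
So \eqref{eq:hp} gives $\gamma_{\tilde h}(U|Y)\le\frac{2}{1-e^{-1}}\gamma_{\tilde h}(U|Z)$. Combining this with \eqref{eq:htilde} and $h(1)\le\gamma_h(U|Z)$,
\begin{align}
\gamma_h(U|Y)\le\Big(1+\frac{4D}{1-e^{-1}}\Big)\gamma_h(U|Z)\le8D\,\gamma_h(U|Z).
\end{align}

\emph{Lower bound on $C(h)$.} Suppose $C(h)<\infty$ and let $2\le j\le k$. Use Example~\ref{ex:subset} with $m=2k$ and $U=X$ uniform. Then $\gamma_h(U|Z)\le h(j)$. After an erasure, more than $k$ guesses are needed with probability $1/2$. Therefore
\begin{align}
\frac{j}{8k}\,h(k)\le\frac{j-1}{2k-1}\cdot\frac{h(k)}2\le\gamma_h(U|Y)\le C(h)\,h(j).
\end{align}
Since $C(h)\ge1$, this shows that $D(h)\le8C(h)$.

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}
We may assume $|\cU|\ge L+1$, since otherwise the left side of \eqref{eq:list} is zero. For $B\subseteq\cU$ let $w^B=\prod_{u\in B}w_u$, and let $e_L(w)=\sum_{|B|=L}w^B$, with $e_0=1$. On $\R_+^{\cU}$ define
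\begin{align}
\Phi_L(w)=\frac{e_{L+1}(w)}{e_L(w)},\qquad T_K(w)=\sum_{k>K}w_{(k)},
\end{align}
where $\Phi_L(w)=0$ if $e_L(w)=0$. Both functions are homogeneous of degree one, and $T_K(U|Y)=\Pr[G(U|Y)>K]$.

\emph{Step 1: comparison with tails.} The following bounds are known from volume sampling~\cite{DeshpandeRVW06,GuruswamiS12}:
\begin{align}\label{eq:vol}
T_L(w)\le(L+1)\Phi_L(w)\le\frac{L+1}{L+1-K}\,T_K(w).
\end{align}
We recall the proof. If $e_L(w)=0$, then $T_L(w)=0$ and there is nothing to show. Otherwise the first bound follows from
\begin{align}
(L+1)e_{L+1}(w)=\sum_{|B|=L}w^B\sum_{u\notin B}w_u\ge e_L(w)T_L(w).
\end{align}
A set $B$ of size $L+1$ has at least $L+1-K$ elements of rank greater than $K$. So the monomial $w^B$ occurs at least $L+1-K$ times in the expansion of $T_K(w)e_L(w)$, which gives the second bound.

The case $K=L$ gives $0\le\Phi_L\le T_L$. Hence $\Phi_L$ is continuous on $\R_+^{\cU}$, including at the zeros of $e_L$.

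\emph{Step 2: $\Phi_L$ is a Pick functional.} We show by induction on $L$ that if $m\ge L+1$ and $w\in\HH^m$, then $e_L(w)\ne0$ and $\Phi_L(w)=e_{L+1}(w)/e_L(w)\in\HH$. This is clear for $L=0$. For $L\ge1$, let $w^{(u)}$ be $w$ with coordinate $u$ deleted. By the induction hypothesis,
\begin{align}\label{eq:eL}
e_L(w)=w_ue_{L-1}(w^{(u)})+e_L(w^{(u)})=e_{L-1}(w^{(u)})\big(w_u+\Phi_{L-1}(w^{(u)})\big)\ne0.
\end{align}
Dividing $(L+1)e_{L+1}(w)=\sum_uw_ue_L(w^{(u)})$ by \eqref{eq:eL} gives a recursion of Marcus and Lopes~\cite{MarcusL57}:
\begin{align}
(L+1)\Phi_L(w)=\sum_u\left(\frac1{w_u}+\frac1{\Phi_{L-1}(w^{(u)})}\right)^{-1}.
\end{align}
Inversion exchanges the upper and lower half-planes, so every term lies in $\HH$. This completes the induction.

For strictly positive $a$ and $b$, the real rational function $t\mapsto\Phi_L(a+tb)$ therefore has no pole in $\HH$ and maps $\HH$ into $\HH$. It has no pole in the lower half-plane, by conjugation, and none on $(0,\infty)$. So $\Phi_L$ is a Pick functional.

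\emph{Step 3: conclusion.} By \eqref{eq:vol} and Lemma~\ref{lem:pick},
\begin{align}
T_L(U|Y^n)\le(L+1)\Phi_L(U|Y^n)\le(L+1)\Phi_L(U|Z^n)\le\frac{L+1}{L+1-K}\,T_K(U|Z^n),
\end{align}
which is \eqref{eq:list}. For $\lambda>1$ and $t\ge0$, take $K=\lfloor t\rfloor$ and $L=\lfloor\lambda t\rfloor$. Then $K<(L+1)/\lambda$, so
\begin{align}
\Pr[G(U|Y^n)>\lambda t]\le\frac{\lambda}{\lambda-1}\Pr[G(U|Z^n)>t].
\end{align}
Integrating against $\rho t^{\rho-1}dt$ gives $\gamma_\rho(U|Y^n)\le\frac{\lambda^{1+\rho}}{\lambda-1}\gamma_\rho(U|Z^n)$. At $\lambda=1+1/\rho$ the factor is $(1+\rho)(1+1/\rho)^\rho\le e(1+\rho)$.

\section{Proofs of Theorem~\ref{thm:stable} and Corollary~\ref{cor:transfer}}\label{app:stable}
For $w\in\R_+^{\cU}$ and $t>0$, let
\begin{align}
k_w(t)=\sum_u(1-e^{-tw_u})-(1-e^{-t|w|}).
\end{align}
This function is nonnegative, since $1-e^{-x}$ is subadditive. It is bounded, it is $O(t^2)$ as $t\to0$, and its derivative is $k_w'(t)=\sum_uw_u(e^{-tw_u}-e^{-t|w|})$. For $0\le\sigma<1$, integration by parts therefore has no boundary terms and gives
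\begin{align}\label{eq:parts}
(1+\sigma)\int_0^\infty\frac{k_w(t)}{t^{2+\sigma}}\,dt=\sum_{u:w_u>0}w_u\int_0^\infty\frac{e^{-tw_u}-e^{-t|w|}}{t^{1+\sigma}}\,dt .
\end{align}
We evaluate the right side by Frullani's integral when $\sigma=0$, and by \eqref{eq:power} when $\sigma=\rho$:
\begin{align}
\int_0^\infty\frac{k_w(t)}{t^2}\,dt&=H(w),\label{eq:k0}\\
(1+\rho)\int_0^\infty\frac{k_w(t)}{t^{2+\rho}}\,dt&=\frac{\Gamma(1-\rho)}{\rho}\Big(|w|^{1+\rho}-\sum_uw_u^{1+\rho}\Big).\label{eq:krho}
\end{align}

Write $Sw=(S_uw_u)_u$ and $w^\alpha=(w_u^\alpha)_u$. By independence, $\E[e^{-t|Sw|}]=e^{-t^\alpha|w^\alpha|}$, and hence $\E[k_{Sw}(t)]=k_{w^\alpha}(t^\alpha)$. Apply \eqref{eq:k0} and Tonelli's theorem, substitute $t=r^{1+\rho}$, and then apply \eqref{eq:krho} to $w^\alpha$:
\begin{align}\label{eq:pointwise}
\E[H(Sw)]=\int_0^\infty\frac{k_{w^\alpha}(t^\alpha)}{t^2}\,dt
=(1+\rho)\int_0^\infty\frac{k_{w^\alpha}(r)}{r^{2+\rho}}\,dr
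=\frac{\Gamma(1-\rho)}\rho\big(\|w\|_\alpha-|w|\big).
\end{align}
Take $w=P_{UY}(\cdot,y)$ and sum over $y$. Since $S_uP_{UY}(u,y)=R\,\tilde P(u)P_{Y|U}(y|u)$ and $H$ is homogeneous, the left sides add up to $\E[R\,H_{\tilde P}(U|Y)]$. The right sides add up to $\frac{\Gamma(1-\rho)}\rho(A_\rho(U|Y)-1)$. This proves Theorem~\ref{thm:stable}.

We turn to Corollary~\ref{cor:transfer}. For $\rho<1$, each expectation in \eqref{eq:stable} is finite, so
\begin{align}
\sum_ic_i\big(A_\rho(U|Y_i)-1\big)=\frac\rho{\Gamma(1-\rho)}\,\E\Big[R\sum_ic_iH_{\tilde P}(U|Y_i)\Big]\ge0.
\end{align}
The case $\rho=1$ follows by continuity in $\rho$.

For (a), apply \eqref{eq:transfer} with $U=X$ to the inequality $H(X|Z)-H(X|Y)\ge0$, and use \eqref{eq:E0}. The converse holds because $E_0(\rho,Q,W)/\rho$ tends to the mutual information under $Q$ as $\rho\to0$.

For (b), let $\alpha<1$ and $\eta=\eta(V)$. For fixed $P_{X|U}$, the inequality $H(U|Z)\ge\eta H(U|X)+(1-\eta)H(U)$ holds for every $P_U$. By \eqref{eq:transfer} and the inequality of arithmetic and geometric means,
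\begin{align}
A_\rho(U|Z)\ge\eta A_\rho(U|X)+(1-\eta)A_\rho(U)\ge A_\rho(U|X)^\eta A_\rho(U)^{1-\eta}.
\end{align}
Taking logarithms gives $\IA_\alpha(U;Z)\le\eta\,\IA_\alpha(U;X)$. To see that no smaller constant works, let $a=(\beta,1-\beta)$ and $b=(1,-1)$ on two inputs $x,x'$, and apply Lemma~\ref{lem:local} to $V$ and to the identity channel. As $\tau\to0$, the ratio $\IA_\alpha(U;Z)/\IA_\alpha(U;X)$ tends to the expression in \eqref{eq:eta}.

For (c), write $H(X_B)=H(U)-H(U|X_B)$ and apply \eqref{eq:transfer}.

\section{Proof of Theorem~\ref{thm:orders}}\label{app:orders}
There is nothing to prove for $\alpha=1$. For $\alpha\ne1$, the first assertion is part of Lemma~\ref{lem:local}. A counterexample to the converse extends to any larger input alphabet by duplicating an input letter. Four cases remain.

\emph{The converse holds for $\frac12\le\alpha<1$.} Let $W\succeq V$ and fix $P_{X|U}$. Then $H(U|Z)-H(U|Y)\ge0$ for every $P_U$. By \eqref{eq:transfer}, $A_\rho(U|Y)\le A_\rho(U|Z)$.

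\emph{The converse holds for $|\cX|=2$ and $\alpha<1$.} By Lemma~\ref{lem:pick}, it suffices to check that $\|\cdot\|_\alpha$ is a Pick functional. Let $a,b$ be strictly positive and $t\in\HH$. Each $(a_u+tb_u)^\alpha$ lies in the convex sector $\{0<\arg<\alpha\pi\}$, and so does their sum. The principal $(1/\alpha)$-th power of the sum then lies in $\HH$. The conjugate statements hold in the lower half-plane, and the sum is positive for $t>0$. Hence $(\sum_u(a_u+tb_u)^\alpha)^{1/\alpha}$ is analytic on $\mathbb C\setminus(-\infty,0]$, as required.

\emph{The converse fails for $|\cX|=3$ and $\alpha<\frac12$.} This is \eqref{eq:ternary}.

\emph{The converse fails for $|\cX|=2$ and $\alpha>1$.} Suppose that it holds, and let $f(t)=(1+t^\alpha)^{1/\alpha}$. We show that $f$ is operator convex on $(0,\infty)$ and derive a contradiction.

Fix distinct $t_1,\dots,t_r>0$. Let $\mathcal K\subseteq\R^r$ be the convex cone of vectors $(g(t_i))_i$, where $g$ is operator convex on $(0,\infty)$. Let $c\in\R^r$ have nonnegative inner product with every element of $\mathcal K$. Affine functions are operator convex, so $\sum_ic_i=\sum_ic_it_i=0$. With $c_i^\pm=\max\{\pm c_i,0\}$ and a small $\delta>0$, define, for $1\le i\le r$,
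\begin{align}
\big(W(i|0),W(i|1)\big)=\delta c_i^+\,(1,t_i),\qquad\big(V(i|0),V(i|1)\big)=\delta c_i^-\,(1,t_i).
\end{align}
Give the remaining probability in each row to one more output letter. By the two identities for $c$, this letter has the same transition probabilities under $W$ and $V$. So for $a_0,a_1>0$ and real $b_0,b_1$,
\begin{align}
J_W(a,b)-J_V(a,b)=\delta\sum_ic_i\,\frac{(b_0+b_1t_i)^2}{a_0+a_1t_i}\ge0.
\end{align}
The inequality holds because $(b_0+b_1t)^2/(a_0+a_1t)$ is an affine function plus a nonnegative multiple of $1/(a_0+a_1t)$, and is thus operator convex. Hence $W\succeq V$, and by assumption $W\succeq_\alpha V$. For uniform $U=X$ and $\alpha>1$, the inequality $\IA_\alpha(U;Y)\ge\IA_\alpha(U;Z)$ reads $\sum_ic_if(t_i)\ge0$.

By the bipolar theorem, $(f(t_i))_i$ lies in the closure of $\mathcal K$. Each instance of the inequality defining operator convexity involves the values of a function at finitely many eigenvalues, and is preserved under limits of those values. Thus $f$ is operator convex.

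An operator convex function on $(0,\infty)$ extends analytically to $\mathbb C\setminus(-\infty,0]$~\cite[Chapter~V]{Bhatia97}. The identity $(1+t^\alpha)f'(t)=t^{\alpha-1}f(t)$ then holds on this domain. Since $\alpha>1$, the domain contains $e^{i\pi/\alpha}$, and at that point $f'/f$ has residue $1/\alpha\in(0,1)$. The logarithmic derivative of a nonzero analytic function has only integer residues, so we have a contradiction.

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
The lower bound is \eqref{eq:lower}. For the upper bound we may assume that $\lambda=\exp\Lob_\rho(V\|W)$ is finite. Note that $\lambda\ge1$. Let $q=|\cZ|$ and $\ell=3+\log_2q$. We prove that for every $P_{UX}$,
\begin{align}\label{eq:oneshot}
\gamma_\rho(U|Y)\le2^{2+\rho}\,\ell^{2\rho}\,\lambda\,\gamma_\rho(U|Z).
\end{align}
This suffices. Indeed, for the pair $(W^n,V^n)$ the constant $\ell$ is $O(n)$, and $\Lob_\rho(V^n\|W^n)\le n\Lob_\rho(V\|W)$ by Lemma~\ref{lem:tensor}.

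Label the values of $U$ as $1,2,\dots$ so that their probabilities satisfy $p_1\ge p_2\ge\cdots$. After adding values of probability zero, $\cU$ is a union of blocks $B_j=\{2^j,\dots,2^{j+1}-1\}$, $0\le j\le j_0$. Put $g=\gamma_\rho(U|Z)$. A guesser without side information can interleave the $q$ optimal lists, one for each value of $Z$. Hence
\begin{align}\label{eq:interleave}
\sum_uu^\rho p_u\le q^\rho g.
\end{align}
Let $\gamma^{(j)}(Y)$ and $A^{(j)}(Y)$ be the sums over $y$ of $\gamma_\rho$ and $A_\rho$ applied to the restriction of $P_{UY}(\cdot,y)$ to $B_j$. Define $\gamma^{(j)}(Z)$ and $A^{(j)}(Z)$ in the same way. Then
\begin{align}\label{eq:blocks}
\gamma^{(j)}(Y)\le A^{(j)}(Y)\le\lambda A^{(j)}(Z),\qquad\sum_j\gamma^{(j)}(Z)\le g.
\end{align}
The first inequality is \eqref{eq:arikan}. The second is the definition of $\lambda$, applied conditionally on $U\in B_j$. The third holds because the rank of a value within its block is at most its overall rank.

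\emph{A strategy given $Y$.} Given $y$, assign to $u\in B_j$ the score $\max\{r_y(u),2^j/q\}$, where $r_y(u)$ is the posterior rank of $u$ within $B_j$. Guess in order of increasing score. For $s\ge1$, the number of values with score at most $s$ is at most
\begin{align}
\sum_{j:\,2^j\le qs}\min\{2^j,s\}\le2s+(1+\log_2q)\,s=\ell s.
\end{align}
So each value is found within $\ell$ times its score. Since $2^j\le u$ on $B_j$, \eqref{eq:interleave} and \eqref{eq:blocks} give
\begin{align}\label{eq:stepY}
\gamma_\rho(U|Y)\le\ell^\rho\Big(\sum_j\gamma^{(j)}(Y)+q^{-\rho}\sum_uu^\rho p_u\Big)\le\ell^\rho\Big(\lambda\sum_jA^{(j)}(Z)+g\Big).
\end{align}

\emph{A bound given $Z$.} Fix $z$ and $j$, and let $v_1\ge\dots\ge v_{2^j}$ be the entries of $P_{UZ}(\cdot,z)$ on $B_j$. Each is at most $p_{2^j}$. Split the sum below at $k=2^j/q$, and apply H\"older's inequality to the second part, using $\alpha\rho=1-\alpha$:
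\begin{align}
\sum_kv_k^\alpha\le\frac{2^j}q\,p_{2^j}^\alpha+\gamma_\rho(v)^\alpha\Big(\sum_{2^j/q<k\le2^j}\frac1k\Big)^{1-\alpha}.
\end{align}
The harmonic sum is at most $1+\log q\le\ell$. Raising both sides to the power $1+\rho$ gives
\begin{align}\label{eq:blockA}
A_\rho(v)\le2^\rho\big((2^j/q)^{1+\rho}p_{2^j}+\ell^\rho\gamma_\rho(v)\big).
\end{align}
Because the $p_u$ are non-increasing, $2^{j(1+\rho)}p_{2^j}\le2^{1+\rho}\sum_{2^{j-1}<u\le2^j}u^\rho p_u$. Sum \eqref{eq:blockA} over $j$ and over the $q$ values of $z$, and use \eqref{eq:interleave}, \eqref{eq:blocks} and $\ell\ge2$:
\begin{align}
\sum_jA^{(j)}(Z)\le2^\rho\big(2^{1+\rho}+\ell^\rho\big)g\le3\cdot2^\rho\ell^\rho g.
\end{align}
Substituting this into \eqref{eq:stepY} proves \eqref{eq:oneshot}, and with it the theorem.

\end{document}
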